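# COVARIANCE ROUTING ACCELERATES COLLAPSE IN CAUSAL ATTENTION: A CUBE-ROOT DEPTH LAW FOR ORTHOGONAL TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal attention splits into a term driven by the prefix mean and a routing term driven by the prefix covariance. The mean has been proposed as the cause of representation collapse, and the covariance as what resists it. We show that in long contexts the covariance can instead set the pace of collapse. We study the continuous-depth spherical model with one head, identity weights, exact softmax, and $L$ orthonormal initial tokens. For large $L$ and inverse temperature $0\le\beta\le\frac13\log L$, collapse occurs at depth
$$\beta/2+\Theta\big((1+\beta)^{-1/3}\log L\big).$$
The smallest collapse depth over all temperatures is $\Theta((\log L)^{3/4})$. With routing switched off, the depth is at least $(\frac14-o(1))\log L$. For $\beta=\gamma\log L$ with $0<\gamma<1$, we find the exact leading constant and a transition from covariance-driven to mean-driven collapse at $\gamma=2/3$. For large $\beta$ and $\log L\ge3\beta/2$, we also identify the direction of collapse: it is a harmonic mixture of the earliest tokens.

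## 1 INTRODUCTION

In an autoregressive Transformer, each token is repeatedly updated by an average of the tokens before it. This averaging can erase the differences between representations. For the standard particle model with identity value matrix, Karagodin et al. (2024) proved that almost every finite sequence converges to a single point. Their theorem does not say how the required depth depends on the context length or on the sharpness of attention.

Anonymous (2026) proposed a mechanism for collapse. They split the drift into mean-driven alignment and covariance-driven routing, and observed that prefix averaging is translation invariant in logarithmic position. They interpret the mean as producing collapse and the covariance as preserving diversity. Their rates come from a linearization in which the covariance term vanishes, and they leave nonlinear cluster formation open. This leads to the following question.

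> *When a long causal context collapses from a diverse initial state, which of the two terms determines the depth at which it happens?*

We answer it for orthonormal tokens and identity weights, a standard test case for attention dynamics (Geshkovski et al., 2025). Without a mask, symmetry reduces this case to one scalar equation. With the mask, collapse begins at a specific position and travels through the context as a nonlinear front.

### 1.1 Main Contributions

In this model we prove the following, without truncating the softmax or assuming a mean-field limit.

- **A cube-root law.** For $\beta\le\frac13\log L$ and large $L$, the collapse depth exceeds $\beta/2$ by an amount of exact order $(1+\beta)^{-1/3}\log L$.
- **Sublogarithmic collapse.** The fastest collapse takes depth of order $(\log L)^{3/4}$. This is impossible when routing is switched off.
- **A sharp threshold.** For $\beta=\gamma\log L$, routing lowers the leading constant when $0<\gamma<2/3$ and leaves it unchanged when $2/3<\gamma<1$.
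- **An explicit dominant direction.** For large $\beta$ and $\log L\ge3\beta/2$, most tokens collapse onto a mixture concentrated on the first $O(e^\beta)$ positions, however long the context is.

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 explains the mechanism. Appendix A discusses earlier work. Appendix B contains the proofs.

## 2 MEAN AND COVARIANCE TERMS UNDER EXACT SOFTMAX

**Causal attention.** Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$, and let $\mathsf P_x(w)=w-(x\cdot w)x$. For $\beta\ge0$, consider
$$\dot x_i=\mathsf P_{x_i}\Big(\sum_{j\le i}a_{ij}x_j\Big),\qquad a_{ij}=\frac{e^{\beta x_i\cdot x_j}}{\sum_{k\le i}e^{\beta x_i\cdot x_k}},\qquad x_i(0)=e_i.\tag{1}$$
Time $t$ represents layer depth.

**Decomposition.** For $i\ge2$, let $\Sigma_i^\lambda$ be the covariance of $x_1,\dots,x_{i-1}$ under weights proportional to $e^{\lambda x_i\cdot x_j}$. Differentiating the weighted mean in $\lambda$ gives
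$$\dot x_i=(1-a_{ii})\,\mathsf P_{x_i}\Big(\underbrace{\frac1{i-1}\sum_{j<i}x_j}_{\text{mean}}+\underbrace{\int_0^\beta\Sigma_i^\lambda x_i\,d\lambda}_{\text{routing}}\Big).\tag{2}$$
This is an exact form of the first-order splitting of Anonymous (2026). The *mean-only flow* drops the routing term and freezes the prefactor at its initial value. Equivalently, it is (1) with each $a_{ij}$ held at $a_{ij}(0)$.

**Collapse depth.** Let $m_L$ and $\Sigma_L$ be the mean and covariance of all $L$ tokens, so that $|m_L|^2+\operatorname{tr}\Sigma_L=1$. Define
$$\tau(L,\beta)=\inf\{t\ge0:\ |m_L(t)|^2\ge\operatorname{tr}\Sigma_L(t)\}.\tag{3}$$
This is the depth at which the mean-to-covariance diagnostic of Anonymous (2026) reaches one. Write $\tau^{\rm mean}$ for the same quantity under the mean-only flow.

## 3 DEPTH AND DIRECTION OF COLLAPSE

All statements in this section refer to the model (1), except Proposition 3.5.

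**Theorem 3.1 (Cube-root law).** *There are absolute constants $c_1,C_1,L_0>0$ such that, for $L\ge L_0$ and $0\le\beta\le\frac13\log L$,*
$$\frac\beta2+c_1\frac{\log L}{(1+\beta)^{1/3}}\ \le\ \tau(L,\beta)\ \le\ \frac\beta2+C_1\frac{\log L}{(1+\beta)^{1/3}}.$$
*If $\beta$ exceeds an absolute constant, the bounds hold with denominator $\beta^{1/3}$ and constants $1/30$ and $100$.*

**Corollary 3.2 (Fastest collapse).** *As $L\to\infty$,*
$$\inf_{\beta\ge0}\tau(L,\beta)=\Theta\big((\log L)^{3/4}\big),\qquad \inf_{\beta\ge0}\tau^{\rm mean}(L,\beta)\ge\big(\tfrac14-o(1)\big)\log L.$$

The mask is essential here. Without it, all pairs of tokens have the same overlap. If $e^\beta=o(L)$, then $q=|m_L|^2$ solves $\dot q=(2+o(1))q(1-q)$ with $q(0)=1/L$. The unmasked depth is therefore $(\frac12+o(1))\log L$ throughout this range.

**Theorem 3.3 (Threshold under logarithmic scaling).** *Fix $\gamma\in(0,1)$ and let $\beta=\gamma\log L$. Then*
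$$\lim_{L\to\infty}\frac{\tau}{\log L}=\begin{cases}\gamma/2,&\gamma\le2/3,\\[4pt]\dfrac{(2-\gamma)^2}{16(1-\gamma)},&\gamma>2/3.\end{cases}$$
*For the mean-only flow,*
$$\liminf_{L\to\infty}\frac{\tau^{\rm mean}}{\log L}\ \ge\ \frac{(2-\gamma)^2}{16(1-\gamma)}=\frac\gamma2+\frac{(2-3\gamma)^2}{16(1-\gamma)},$$
*and $\tau^{\rm mean}/\tau\to1$ when $\gamma>2/3$.*

**Theorem 3.4 (Direction of collapse).** *Let $v$ be the unit vector proportional to*
$$\sum_{k=1}^L\frac{e_k}{e^\beta+k-1}.$$
*For every $\varepsilon>0$ there is $\beta_\varepsilon$ with the following property. If $\beta\ge\beta_\varepsilon$ and $\log L\ge3\beta/2$, then at some depth $t_+\le\beta/2+100\beta^{-1/3}\log L$,*
$$|x_i(t_+)-v|\le\varepsilon\qquad\text{for all }L/\beta\le i\le L.$$

The squared mass of $v$ beyond position $Me^\beta$ is $O(1/M)$, uniformly in $L$. Also $v\cdot e_1\sim e^{-\beta/2}$. So the tokens gather in a direction almost orthogonal to the first token, although they converge to that token as $t\to\infty$.

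**Proposition 3.5 (Random tokens and general query–key matrices).** *Fix $L$ and $\beta$. Take independent uniform tokens on $\mathbb S^{d-1}$, value matrix $I$, and scores $\beta\,Qx_i\cdot Kx_j$. Assume $Q,K$ are deterministic, $\|Q^\top K\|$ is bounded in $d$, and $\operatorname{tr}(Q^\top K)/d\to1$. As $d\to\infty$, the Gram matrix converges in probability to that of (1), locally uniformly in $t$. In the range of Theorem 3.1, its bounds hold with probability tending to one.*

## 4 EFFECTS OF THE MEAN AND OF ROUTING

This section is an informal guide to Appendix B.

### 4.1 Mean-Driven Nucleation

Tokens before position $e^\beta$ attend mostly to themselves. They supply a common signal of size $e^{-\beta/2}$, which prefix averaging amplifies at rate one. The signal reaches order one at depth $\beta/2$, near position $e^{3\beta/2}$. That position lies inside the context when $\beta\le\frac23\log L$, which explains the threshold in Theorem 3.3.

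### 4.2 Covariance-Driven Propagation

Suppose collapse then spreads at speed $c\gg1$ in logarithmic position. Tokens within unit distance of the front have a common component of size $1/c$. Their mean acts on the next tokens for a time $1/c$, giving them a component $r\approx c^{-2}$.

Well-collapsed tokens lie about $c$ behind the front, so they form a fraction of roughly $e^{-c}$ of the prefix. Softmax multiplies their weight by roughly $e^{\beta r}$. Routing therefore takes over when $\beta r\approx c$. The two relations give $c^3\approx\beta$.

The main difficulty is that tokens could be routed in different directions. Errors left behind the front could also overtake it. We exclude both by a weak-type inequality for the attention matrix on collapsed tokens.

## 5 CONCLUSION AND LIMITATIONS

For orthogonal tokens at large $\beta$, the mean decides where collapse starts and routing decides how fast it spreads. In sufficiently long contexts, sharpening attention makes collapse faster by an unbounded factor.

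**Limitations.** We treat one head with identity value matrix, without feed-forward layers or positional encodings. Orthonormality requires $d\ge L$, and Proposition 3.5 takes $d\to\infty$ first. The thresholds for "large $\beta$" are not optimized. We do not determine the sharp constant in Theorem 3.1. Theorem 3.4 concerns representations and makes no claim about concentration of attention weights.

## REFERENCES

Anonymous. Mean–covariance competition governs collapse and multi-cluster states in causal attention dynamics. Submitted to ICLR 2027, 2026.

S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

M. Duerinckx, B. Geshkovski, and S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.*, 65, 1977.

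Q. Gao, Z. Yang, and X. Chen. Clustered attractor manifolds and dynamical condensation in self-attention. arXiv:2608.08922, 2026.

J. Garnier, T. Giletti, F. Hamel, and L. Roques. Inside dynamics of pulled and pushed fronts. *J. Math. Pures Appl.*, 98, 2012.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

H. Herasimchyk, R. Labryga, T. Prusina, and S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837, 2026.

N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

NIST. *Digital Library of Mathematical Functions* (DLMF), §§10.37 and 10.40.

F. Rothe. Convergence to pushed fronts. *Rocky Mountain J. Math.*, 11, 1981.

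A. N. Stokes. On two types of moving front in quasilinear diffusion. *Math. Biosci.*, 31, 1976.

X. Wu, Y. Wang, S. Jegelka, and A. Jadbabaie. On the emergence of position bias in transformers. arXiv:2502.01951, 2025.

J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

# Appendix

## A RELATED WORKS

**Clustering in causal attention.** Karagodin et al. (2024), Nguyen et al. (2026), and Yi (2026) study the limiting configurations of finitely many tokens. Wu et al. (2025) and Herasimchyk et al. (2026) study the drift of attention rollout toward the first token. From Anonymous (2026) we take the mean–covariance splitting, the collapse diagnostic, and the logarithmic coordinate.

**Linear response.** Duerinckx et al. (2026) prove a quantitative mean-field limit for a causal model on the circle. They solve its linearized correlation equation using the Bessel function $I_1$. The same kernel describes the initial phase in our Lemma B.2.

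**Orthogonal tokens and attention scaling.** The scalar reduction for unmasked orthogonal tokens is due to Geshkovski et al. (2025). Gao et al. (2026) describe logarithmic formation times in an unmasked model. Chen et al. (2025) identify $\beta\asymp\log L$ as the critical scaling of an unmasked layer, through the competition between diagonal and off-diagonal weights. For orthogonal tokens that competition occurs at $\gamma=1$. The transition at $2/3$ lies strictly below it.

**Pushed fronts.** Fronts that outrun their linearization are called pushed (Stokes, 1976). Garnier et al. (2012) show that such fronts retain their initial composition, and Theorem 3.4 is an analogue of this. Our slowly widening cone adapts the way Fife and McLeod (1977) and Rothe (1981) absorb decaying errors into a convergent shift. Appendix B.5 also uses the classical Marcinkiewicz interpolation argument.

**Contribution relative to prior work.** To our knowledge, the exponents $1/3$ and $3/4$, the threshold $2/3$, and the direction $v$ are new. They describe the exact particle system at depths that diverge with $L$.

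## B MAIN THEORY

### B.1 Model and notation

Put $G_{ij}=x_i\cdot x_j$ and $\kappa_i=\sum_{j<i}a_{ij}G_{ij}$. Equation (1) becomes
$$\dot x_i=\sum_{j<i}a_{ij}x_j-\kappa_ix_i.\tag{4}$$
Hence $x_i$ has nonnegative coordinates, supported on $\{1,\dots,i\}$. Write $x_i=\alpha_ie_i+y_i$ with $y_i\perp e_i$. Set $r_i=|y_i|$, $y_{ij}=y_i\cdot e_j$, and $f_i=\sum_{j<i}a_{ij}\alpha_je_j$. Then
$$\dot y_i=\sum_{j<i}a_{ij}y_j-\kappa_iy_i+f_i,\qquad\dot\alpha_i=-\kappa_i\alpha_i,\qquad r_i\dot r_i=(1-r_i^2)\kappa_i.\tag{5}$$
Since $|\dot x_i|\le1$, we obtain
$$0\le\dot r_i\le\min\Big\{1,\ \sum_{j<i}a_{ij}r_j+|f_i|\Big\},\qquad|m_L|\le L^{-1/2}+\frac1L\sum_ir_i.\tag{6}$$

Define $s_i=e^\beta+i-1$ and the logarithmic position $z_i=\log s_i-\beta$. For $j<i$ we have $0\le G_{ij}=y_i\cdot y_j+\alpha_jy_{ij}\le r_i$. Therefore
$$\frac{e^{-\beta r_i}}{s_i}\le a_{ij}\le\frac{e^{\beta G_{ij}}}{s_i}\le\frac{e^{\beta r_i}}{s_i},\qquad\kappa_i\le r_i,\qquad|f_i|^2\le\frac{e^{\beta r_i}}{s_i}\le e^{-z_i}.\tag{7}$$

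The function $\Lambda(\lambda)=\log\operatorname{avg}_{j<i}e^{\lambda G_{ij}}$ is convex, $\Lambda(0)=0$, and $\kappa_i=(1-a_{ii})\Lambda'(\beta)$. Also $a_{ii}\le e^{-z_i}$. Thus, for $z_i\ge1$ and $\beta>0$,
$$\kappa_i\ \ge\ \frac1{2\beta}\log\operatorname*{avg}_{j<i}e^{\beta G_{ij}}\ \ge\ \frac12\operatorname*{avg}_{j<i}G_{ij}.\tag{8}$$

Finally, $s_j\ge(j/i)s_i$ for $j\le i$. So every nonincreasing $F\ge0$ satisfies
$$\frac1i\sum_{j\le i}F(z_j)\le\int_0^\infty e^{-w}F(z_i-w)\,dw.\tag{9}$$

### B.2 The mean-driven phase

Let $\dot X_i=s_i^{-1}\sum_{j<i}X_j$ with $X_i(0)=e_i$, and put $Y_i=X_i-e_i$. Suppose all $r_i\le\delta$ on $[0,t]$. By (4), (7), and induction on $i$,
$$e^{-\delta t}X_i(e^{-\beta\delta}t)\le x_i(t)\le X_i(e^{\beta\delta}t)\quad\text{coordinatewise}.\tag{10}$$

**Lemma B.1 (Linear bound).** *For $\rho>1/2$ and $k<i$,*
$$Y_{ik}(t)\le\rho s_i^{-1}e^{t/\rho+\rho(z_i-z_k)},\qquad|Y_i(t)|\le C_\rho e^{-\beta/2+t/\rho+(\rho-1)z_i}.$$
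*The second bound also holds for $\operatorname{avg}_{j\le i}|Y_j(t)|$. The constant $C_\rho$ is locally bounded in $\rho$.*

*Proof.* Let $\sigma_m$ be the $m$-th elementary symmetric polynomial in $(1/s_j)_{k<j<i}$. Expanding the matrix exponential gives
$$Y_{ik}(t)=\frac1{s_i}\sum_{m\ge0}\frac{t^{m+1}}{(m+1)!}\sigma_m.\tag{11}$$
We have $t^{m+1}/(m+1)!\le\rho^{m+1}e^{t/\rho}$ and $\sum_m\rho^m\sigma_m=\prod_j(1+\rho/s_j)\le e^{\rho(z_i-z_k)}$. This proves the first bound. The second follows from $\sum_ke^{-2\rho z_k}\le1+e^\beta/(2\rho-1)$. The averaged bound is immediate for $\rho\ge1$ and follows from (9) for $\rho<1$. ∎

**Standing parameters for B.2–B.5.** Fix $b\in(0,\frac12]$ and $\varepsilon\in(0,\frac1{10}]$, and assume $z_L\ge b\beta$. Constants may depend on $b$ and $\varepsilon$, and $\beta$ is large in terms of them. *No constant depends on $L$.* Set
$$z_*=\min\{z_L,\beta/2\},\qquad\rho=\frac12+\frac\beta{4z_*},\qquad t_*=\rho^2z_*,\qquad t_0=t_*-6\rho\log\beta.$$
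Let $v=v_\rho$ be the unit vector proportional to $(s_k^{-\rho})_{k\le L}$. If $z_L\ge\beta/2$, then $\rho=1$, $t_*=\beta/2$, and $v$ is the vector of Theorem 3.4.

**Lemma B.2 (State at depth $t_0$).** *There are a constant $\theta\in(0,b/10]$ and a subspace $E$ of dimension $O(\log\beta)$ such that, at time $t_0$:*

1. *$r_i\le\beta^{-5}$ for all $i$;*
2. *$r_i\le Ce^{-\theta|z_i-z_*|/3}$ if $|z_i-z_*|\ge\theta\beta$;*
3. *$\operatorname{dist}(y_i,E)\le C\beta^{-2}r_i$ and $|y_i/r_i-v|\le\varepsilon/2$ if $|z_i-z_*|\le\theta\beta$;*
4. *$r_i\ge\beta^{-C}$ if $|z_i-z_*|\le2\log\beta$.*

*With no assumption on $L$, the bound in (1) holds at time $\beta/2-6\log\beta$.*

*Proof.* Since $(2\rho-1)z_*=\beta/2$ and $(\rho-1)z_i\le(\rho-1)z_*$, Lemma B.1 gives $|Y_i(t)|\le Ce^{(t-t_*)/\rho}$. Take $\delta=\beta^{-5}$ in (10), noting that $e^{\beta\delta}t_0\le t_0+1$. As long as $t\le t_0$ and all $r_i\le\delta$, we get $r_i\le C\beta^{-6}<\delta$. Continuity proves part 1. The last assertion follows in the same way from $|Y_i(t)|\le Ce^{t-\beta/2}$.

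For part 2, use $r_i(t_0)\le|Y_i(t_*)|$. With parameter $\rho'$, the exponent in Lemma B.1 equals
$$z_*(\rho'-\rho)^2/\rho'+(\rho'-1)(z_i-z_*).$$
Take $\rho'=\rho+\theta$ if $z_i<z_*$. If $z_i>z_*$, then $\rho=1$, and take $\rho'=1-\theta$. The first term is at most $\frac23\theta^2\beta$ and the second is at most $-\theta|z_i-z_*|$. This proves part 2.

Now let $|z_i-z_*|\le\theta\beta$. Put $\rho_i=\sqrt{t_0/z_i}$, so that $\rho_i\ge3/4$ and $\rho_i=\rho+O(\theta)+o(1)$. Define
$$B(\zeta)=\sum_{m\ge0}\frac{t_0^{m+1}\zeta^m}{(m+1)!\,m!}=\sqrt{t_0/\zeta}\;I_1(2\sqrt{t_0\zeta}).$$
Call $k$ a *head* index if $z_k\le10\log\beta$. For such $k$, with $\zeta=z_i-z_k$,
$$(\zeta-me^{-\beta})_+^m\le m!\,\sigma_m\le\zeta^m.$$
Terms with $m>\beta^2$ contribute $o(e^{-\beta})$ to the series in (11) and to $B$, while $B\ge1$. The time changes in (10) alter the other terms by a factor $1+O(\beta^{-2})$. Hence, on the head,
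$$s_iy_{ik}(t_0)=(1+O(\beta^{-2}))B(z_i-z_k).\tag{12}$$

We use two standard facts (DLMF): $I_1(x)\sim e^x/\sqrt{2\pi x}$ as $x\to\infty$, and $0<I_{m+1}(x)\le I_1(x)$ for $x>0$, $m\ge0$. The first gives, uniformly on the head,
$$B(z_i)\asymp\beta^{-1/2}e^{2\sqrt{t_0z_i}},\qquad B(z_i-z_k)=(1+o(1))B(z_i)e^{-\rho_iz_k}.$$
So the head of $y_i$ has norm comparable to $\bar r_i=e^{\beta/2}B(z_i)/s_i$. Lemma B.1 with parameter $\rho_i$ gives $y_{ik}\le C\beta^{1/2}s_i^{-1}B(z_i)e^{-3z_k/4}$ for all $k$. The remaining coordinates therefore have norm $O(\beta^{-2}\bar r_i)$. We conclude that
$$r_i\asymp\beta^{-1/2}e^{-\beta/2-z_i+2\sqrt{t_0z_i}},\qquad y_i/r_i=v_{\rho_i}+o(1).$$
The exponent vanishes at $(t_*,z_*)$ and has bounded gradient nearby. This proves part 4. The norm of $\partial_\rho v_\rho$ is the standard deviation of $z_k$ under the weights $v_{\rho,k}^2$, which is bounded for the parameters considered. Choosing $\theta$ small gives the second claim in part 3.

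Finally, $B^{(m)}(z_i)=\rho_i^{m+1}I_{m+1}(2\sqrt{t_0z_i})\le\rho_i^mB(z_i)$. A Taylor polynomial of degree $D=\lceil C\log\beta\rceil$ thus approximates $B(z_i-z_k)$ on the head to within $\beta^{-7}B(z_i)$. Let $E$ consist of the vectors supported on the head whose entries are a polynomial in $z_k$ of degree at most $D$. The head has at most $e^\beta\beta^{10}$ indices, so (12) gives the first claim in part 3. ∎

### B.3 Alignment and nucleation

Put $\chi=\theta^2/20$ and $u_i=y_i\cdot v\ge0$. For $t\ge t_0$, define
$$\omega(t)=e^{-\chi\beta/2-(t-t_0)},\qquad\eta(t)=\frac1\beta+e^{\chi\beta/4}\int_{t_0}^t\omega\ \le\ \frac2\beta.$$
We measure misalignment from the closed convex cone $\mathcal C=\{y\in E:y\cdot v\ge(1-\varepsilon^2)|y|\}$ by
$$h_i=\big(\operatorname{dist}(y_i,\mathcal C)-\eta u_i\big)_+\ \le\ r_i.$$
The map $y\mapsto\operatorname{dist}(y,\mathcal C)-\eta\,y\cdot v$ is subadditive, positively homogeneous, and 2-Lipschitz. Applying it to (5) gives, almost everywhere,
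$$\dot h_i\le\sum_{j<i}a_{ij}h_j+2|f_i|-\dot\eta\,u_i\quad\text{on }\{h_i>0\}.\tag{13}$$
On $\{h_i=0\}$ we have $\dot h_i=0$ almost everywhere.

Call token $i$ *aligned* if $h_i\le e^{-\chi\beta/2}$ and $r_i\ge e^{-\chi\beta/4}$. Then $\operatorname{dist}(y_i,\mathcal C)\le3r_i/\beta$, and hence $u_i\ge(1-2\varepsilon^2)r_i$. Aligned tokens therefore satisfy
$$|y_i/r_i-v|\le2\varepsilon,\qquad u_i\ge0.9\,r_i,\qquad G_{ij}\ge0.9\,r_ir_j.\tag{14}$$

**Lemma B.3 (Short-time alignment).** *For all $i$ and all $t\ge t_0$, we have $h_i(t)\le e^{-4\chi\beta+2(t-t_0)}$.*

*Proof.* Since $h_i\le1$, we may assume $t-t_0\le2\chi\beta$. By Lemma B.2, $h_i(t_0)=0$ if $|z_i-z_*|\le\theta\beta$, and $r_i(t_0)\le e^{-5\chi\beta}$ otherwise.

Let $R$ be the maximum of $r_i$ over the prefix $z_i\le z_*-\theta\beta$. By (6) and (7), $\dot R\le R+2e^{-\beta/2}$ while $R\le1/\beta$. Hence $R\le2e^{-3\chi\beta}$ throughout the interval, and $|f_i|\le2e^{-\beta/2}$ on this prefix. Beyond it, $|f_i|\le e^{-z_i/2}\le e^{-5\chi\beta}$. By (13), $H=\max_ih_i$ satisfies $\dot H\le H+2e^{-5\chi\beta}$. Grönwall's inequality finishes the proof. ∎

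**Lemma B.4 (Nucleation).** *There is $t_1=t_0+O(\log^2\beta)$ such that $\alpha_i(t)\le1/\beta$ whenever $t\ge t_1$ and $z_*-\log\beta\le z_i\le z_*$.*

*Proof.* By Lemmas B.2 and B.3, tokens with $z_i\in[z_*-2\log\beta,z_*]$ are aligned and have $r_i\ge\beta^{-C}$ during $[t_0,t_0+\chi\beta]$. Put $M=\lceil C\log_2\beta\rceil+1$.

Suppose $r_j\ge\lambda$ on a subinterval $z_j\in[z,z_*]$. If $z_i\in[z+1/M,z_*]$, these tokens form a fraction at least $1/(2M)$ of the predecessors of $i$. By (8) and (14), $\kappa_i\ge\lambda r_i/(5M)$. By (5), $r_i\ge\min\{2\lambda,1/2\}$ after a further time $7M$.

After $M-1$ such steps the lower bound is $1/2$. One more application gives $\kappa_i\ge1/(20M)$ on $[z_*-2\log\beta+1,z_*]$. There, $\alpha_i\le1/\beta$ after a further time $20M\log\beta$. ∎

### B.4 Covariance-driven propagation

In B.4 and B.5, assume $z_L\ge\beta/2$. Let $n\sim e^{3\beta/2}$ be the largest index with $z_n\le\beta/2$. Define
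$$c=\frac{\beta^{1/3}}{100},\qquad T_i=t_1+1+\frac1c\log\frac in,\qquad S_i=T_i+11\log\beta.$$
A token $i>n$ is *active* when $t_0\le t\le S_i$, and *retired* when $t>S_i$.

**Lemma B.5 (Lower bound on the speed).** *Suppose that, up to time $\bar t$, all active tokens have $h_j\le e^{-\chi\beta/2}$. Then, for $i>n$,*
$$r_i(t)\ge\tanh\frac{t-T_i}8\qquad\text{for }T_i\le t\le\min\{\bar t,\ T_i+10\log\beta\}.$$
*In particular, $\alpha_i(t)\le1/\beta$ for $T_i+10\log\beta\le t\le\bar t$.*

*Proof.* We use induction on $i$, and may assume $T_i\le\bar t$. All times below lie in $[T_i-2/c,\ \min\{\bar t,T_i+10\log\beta\}]$.

For $3\le w\le5c$, let $J_w$ be the set of indices in $(M/2,M]$, where $M=\max\{n,ie^{-w}\}$. These indices precede $i$, and $|J_w|\ge ie^{-w}/3$. We have
$$r_j(t)\ge\min\Big\{\frac12,\ \frac{t-T_i+w/c}{10}\Big\}\qquad(j\in J_w).\tag{15}$$
For $j\le n$ this follows from Lemma B.4. For $j>n$ it follows from the induction hypothesis, the monotonicity of $r_j$, and $T_j\le T_i-w/c$.

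Every $j\in J_w$ has $T_j\ge T_i-6$. If $j>n$, it is therefore active. If $j\le n$, then $t-t_0=O(\log^2\beta)$ and Lemma B.3 applies. So all keys used below are aligned.

*Step 1: the mean supplies a small overlap.* Take $w=3$. During $[T_i-2/c,T_i]$, at least $i/61$ aligned predecessors have $r_j\ge1/(10c)$.

Suppose $r_i(T_i-1/c)<1/\beta$. On the first half of this interval, (7) then gives $a_{ij}\ge1/(3i)$, and (5) gives
$$\dot u_i\ge\frac{0.09}{183c}-\beta^{-2}\ge\frac{10^{-4}}c.$$
Thus $u_i(T_i-1/c)\ge10^{-4}c^{-2}>1/\beta$, a contradiction. So token $i$ is aligned from time $T_i-1/c$ on. On the second half of the interval, (5), (8), and (14) give $\dot r_i\ge10^{-4}/c$ while $r_i\le1/2$. Hence
$$r_i(T_i)\ge10^{-4}c^{-2}=100c/\beta.$$

*Step 2: routing takes over.* Take $w=5c$ and $t\ge T_i$. By (15), a fraction at least $e^{-6c}$ of the predecessors have $G_{ij}\ge0.45r_i$. The first inequality in (8) gives
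$$\kappa_i\ge\tfrac12\big(0.45r_i-6c/\beta\big)\ge r_i/8.$$
Thus $\dot r_i\ge(1-r_i^2)/8$, which proves the bound. The last claim follows from $1/\cosh(\frac54\log\beta)\le1/\beta$ and the monotonicity of $\alpha_i$. ∎

### B.5 Alignment persists in arbitrarily long contexts

**Proposition B.6.** *Every active token satisfies $h_i(t)\le\omega(t)$. Consequently, Lemma B.5 holds for every $\bar t$.*

*Proof.* Put
$$p=\log^3\beta,\qquad\nu=\beta^{-1/2},\qquad\psi(t)=e^{-\chi\beta+5p(t-t_0)},\qquad\varphi_i=\psi\,i^{-1/p}.$$
An active token has $\log i\ge c\,(t-t_0-C\log^2\beta)_+$. Since $c/p\ge5p+1$, it satisfies $\varphi_i\le\omega$. Lemma B.3 gives $h_j\le\varphi_j$ for $j\le n$ at all times. Parts 2 and 3 of Lemma B.2 give $h_i(t_0)\le\varphi_i(t_0)/4$ for $i>n$; here we use $\log i\le(1+\frac3{2\theta})(z_i-z_*)$ when $z_i-z_*\ge\theta\beta$.

Set $g_i=\min\{h_i,\nu\}$ for retired tokens and $g_i=0$ for all others. Assume that, on $[t_0,\bar t]$,
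$$h_i\le\varphi_i\ \text{ for active }i,\qquad\|g\|_p\le\nu\psi.\tag{16}$$
Then Lemma B.5 applies up to $\bar t$. We improve both bounds in (16) by a factor of two.

*Step 1: active tokens.* Let $i$ be active and put $\Gamma=e^{\beta r_i}$, so that $a_{ij}\le\Gamma/i$. Retired keys have $h_j\le g_j/\nu$. Jensen's inequality gives
$$\sum_{j\text{ retired}}a_{ij}h_j\le(\Gamma/i)^{1/p}\|g\|_p/\nu\le\Gamma^{1/p}\varphi_i.$$
The other keys contribute at most
$$\Big(\sum_{j<i}a_{ij}\varphi_j^{p/2}\Big)^{2/p}\le(2\Gamma)^{2/p}\varphi_i.$$
Since $i>n$, we also have $2|f_i|\le2e^{\beta/2}i^{-1/2}\le\varphi_i$. So (13) becomes
$$\dot h_i\le4\Gamma^{2/p}\varphi_i-e^{\chi\beta/4}\omega u_i\quad\text{on }\{h_i>0\}.$$
If $r_i\le1/\beta$, the right side is at most $5\varphi_i$. If $r_i>1/\beta$, the token is aligned, and the right side is at most
$$\big(4e^{2\beta/p}-e^{\chi\beta/4}/(2\beta)\big)\omega\le-2\omega.\tag{17}$$
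In both cases $\dot h_i\le\dot\varphi_i/p$. Hence $h_i\le\varphi_i/2$.

If $S_i\le\bar t$, then (17) applies throughout $[S_i-1,S_i]$, by Lemma B.5. The integral of $2\omega$ over this interval exceeds $\omega(S_i-1)\ge h_i(S_i-1)$. Therefore $h_i(S_i)=0$. Thus tokens retire with zero error, and $g$ is Lipschitz on $[t_0,\bar t]$.

*Step 2: a bound for the attention matrix.* Call a retired token *regular* if $h_i<\nu$. For all other tokens, $\dot g_i=0$ almost everywhere. A regular token has $\alpha_i\le1/\beta$, so $x_i$ lies within $2\nu$ of the unit ball of $E$. Cover this ball by
$$N\le(3/\nu)^{\dim E}=e^{O(\log^2\beta)}$$
balls of radius $\nu$. At each time, this partitions the regular tokens into at most $N$ classes of diameter at most $6\nu$.

If $i$ is the $k$-th token of its class, its softmax denominator is at least $ke^{\beta-18}$. Hence, for every key $j$,
$$a_{ij}\le\frac{e^{18}}k\,e^{-\beta|x_i-x_j|^2/2}.\tag{18}$$
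For a vector $w\ge0$, let $(Aw)_i=\sum_{j<i}a_{ij}w_j$, with $i$ ranging over regular tokens. Entries $w_j\le\lambda/2$ contribute at most $\lambda/2$ to this sum. Thus (18) gives
$$\#\{i:(Aw)_i>\lambda\}\le\frac{2e^{18}N}\lambda\sum_{w_j>\lambda/2}w_j.$$
Multiply by $p\lambda^{p-1}$ and integrate. Since $\log N=o(p)$,
$$\|Aw\|_p\le2\Big(\frac{e^{18}Np}{p-1}\Big)^{1/p}\|w\|_p\le3\|w\|_p.\tag{19}$$

*Step 3: retired tokens.* Every predecessor of a retired token is retired or has index at most $n$. We bound $\|Ah\|_p$ by splitting the keys into three groups.

- Keys $j\le n$ contribute at most $3e^{-3\chi\beta+2(t-t_0)}$, by (19) and Lemma B.3.
- Retired keys with $h_j\le p\nu$ have $h_j\le pg_j$. By (19), they contribute at most $3p\|g\|_p$.
- The remaining keys form a set $J$ with $|J|\le(\|g\|_p/\nu)^p$.

For $j\in J$ and regular $i$, the 2-Lipschitz property gives
$$|x_i-x_j|\ge(p-1)\nu/2-2/\beta\ge p\nu/3.$$
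By (18), the $k$-th token of a class gives $J$ total attention at most $\min\{1,M/k\}$, where $M=e^{18-p^2/18}|J|$. Also $\sum_k\min\{1,M/k\}^p\le2M$. Since $h_j\le1$, the $p$-th power of the contribution of $J$ is at most
$$2Ne^{18-p^2/18}\beta^{p/2}\|g\|_p^p\le\|g\|_p^p.$$

Finally, $\|(|f_i|)_{i>n}\|_p\le e^{\beta/2}n^{1/p-1/2}\le e^{-\beta/5}$. Combining these bounds with (13),
$$\frac d{dt}\|g\|_p\le4p\|g\|_p+5e^{-3\chi\beta+2(t-t_0)}.$$
Since $g(t_0)=0$, we get $\|g\|_p\le e^{-3\chi\beta+4p(t-t_0)}\le\nu\psi/2$.

The set of $\bar t$ for which (16) holds contains $t_0$. It is closed because $g$ is left-continuous. The improved bounds, together with $h_i(S_i)=0$, show that it extends past each of its points. So (16) holds for all time. ∎

### B.6 A matching upper bound on the speed

**Proposition B.7.** *Let $\beta$ be large and $\log L\ge3\beta$. Put $\bar c=9\beta^{1/3}$ and $t_0=\beta/2-6\log\beta$. Then $|m_L(t)|\le1/2$ for $t\le t_0+(\log L-2\beta)/\bar c$.*

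*Proof.* Times $t\le t_0$ are covered by (6) and Lemma B.2. For $t\ge t_0$, set $\xi_i=z_i-\beta-\bar c(t-t_0)$ and $r_*=\bar c/(4\beta)$. Define
$$R(\xi)=\begin{cases}r_*e^{-\xi/3},&\xi\ge0,\\ r_*+2|\xi|/\bar c,&\xi<0.\end{cases}$$
We claim that $r_i<R(\xi_i)$ for all $i$. At $t_0$ we have $r_i\le\beta^{-5}$. Lemma B.1 with parameter $2/3$ also gives $r_i\le Ce^{-\beta/12-\xi_i/3}$. So the claim holds initially.

Suppose equality first occurs at token $i$, and write $\xi=\xi_i$. Then $\dot r_i$ is at least the left time derivative of $R(\xi_i)$. If $\xi<0$, this derivative is $2$, contradicting (6). Hence $\xi\ge0$, $r_i\le r_*$, and
$$\dot r_i\ge\frac{\bar cr_*}3e^{-\xi/3}>\frac{60}{\bar c}e^{-\xi/3}.\tag{20}$$

At most $\beta^2$ keys have $y_{ij}>1/\beta$, and each has weight at most $e^{-z_i}$. All other keys satisfy $\beta G_{ij}\le\beta r_*r_j+1$. By (6), (7), and (9),
$$\dot r_i\le e\int_{-\infty}^\xi e^{\zeta-\xi}R(\zeta)e^{\beta r_*R(\zeta)}\,d\zeta+\beta^2e^{-z_i}+e^{-z_i/2}.$$
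Since $\beta r_*^2=o(1)$, the factor $e^{\beta r_*R(\zeta)}$ is at most $2$ for $\zeta\ge0$, and at most $2e^{|\zeta|/2}$ for $\zeta<0$. The integral is therefore at most
$$3r_*e^{-\xi/3}+(4r_*+16/\bar c)e^{-\xi}.$$
Now $r_*=o(1/\bar c)$ and $z_i\ge\beta+\xi$. Thus $\dot r_i\le(45/\bar c)e^{-\xi/3}$, contradicting (20). The claim follows.

While $\xi_L\ge0$, equations (6) and (9) give $|m_L|\le L^{-1/2}+r_*+2/\bar c\le1/2$. Since $z_L\ge\log L-\beta$, this covers the stated interval. ∎

### B.7 Proofs of the main results

Under the standing assumptions, put $t_+=t_1$ if $z_L<\beta/2$, and $t_+=T_L+10\log\beta$ otherwise. We first show that
$$|x_i(t_+)-v|\le3\varepsilon\qquad(L/\beta\le i\le L).\tag{21}$$
By (14), it suffices to show that each such token is aligned and has $\alpha_i\le1/\beta$. Note that $z_i\ge z_L-\log\beta$.

- If $z_i\le z_*$, then $z_L\le z_*+\log\beta$, so $t_+-t_0=O(\log^2\beta)$. Lemmas B.3 and B.4 apply.
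- If $z_i>z_*$, then $i>n$ and $T_i+10\log\beta\le t_+\le S_i$. Lemma B.5 and Proposition B.6 apply.

This proves (21). All tokens have nonnegative overlap with $v$, so $|m_L(t_+)|\ge3/4$. By Lemma B.2 and (6), $|m_L|\le1/2$ up to $t_0$. Hence
$$t_0\le\tau\le t_+.\tag{22}$$

**Proof of Theorem 3.4.** Here $z_L\ge\beta/2$, so take $b=1/2$. Then
$$t_+=\frac\beta2+\frac{100(\log L-3\beta/2)}{\beta^{1/3}}+O(\log^2\beta)\le\frac\beta2+\frac{100\log L}{\beta^{1/3}}.\tag{23}$$
Apply (21) with $\min\{\varepsilon/3,1/10\}$ in place of $\varepsilon$. ∎

**Proof of Theorem 3.1.** Fix $b=1/2$ and $\varepsilon=1/10$. For $\beta$ above an absolute constant $\beta_0$, the upper bound follows from (22) and (23). Proposition B.7 gives
$$\tau\ge\frac\beta2-6\log\beta+\frac{\log L}{27\beta^{1/3}}\ge\frac\beta2+\frac{\log L}{30\beta^{1/3}}.$$

For $\beta\le\beta_0$, it suffices to show $\tau\asymp\log L$. Equation (10) with $\delta=1$ and Lemma B.1 give
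$$|m_L(t)|\le L^{-1/2}+CL^{-1/3}\exp(\tfrac32e^\beta t),$$
which yields the lower bound. For the upper bound, $w_i=1-x_i\cdot e_1$ satisfies $\dot w_i\le\sum_{j<i}a_{ij}(w_j-w_i)$, with $w_1=0$. Since $a_{ij}\ge e^{-\beta}/i$, the function $(i-1)\exp(-e^{-\beta}t/2)$ is a supersolution. So $m_L\cdot e_1\ge3/4$ at time $2e^\beta\log(4L)$. This supersolution also shows that $x_i(t)\to e_1$ for every $\beta$. ∎

**Proof of Corollary 3.2.** On $0\le\beta\le\frac13\log L$, both bounds in Theorem 3.1 have minimum of order $(\log L)^{3/4}$, attained at $\beta\asymp(\log L)^{3/4}$. For larger $\beta$, the last assertion of Lemma B.2 gives $\tau\ge\beta/2-6\log\beta\ge\frac17\log L$.

The mean-only flow satisfies $x_i(t)\le X_i(t)$ coordinatewise. By (6) and Lemma B.1, for every $\rho>1/2$ and $L\ge16$,
$$\tau^{\rm mean}\ge\rho\big(\beta/2+(1-\rho)z_L\big)-C_\rho.\tag{24}$$
For $\rho<1$ this is at least $\rho(1-\rho)\log L-C_\rho$, uniformly in $\beta$. Let $L\to\infty$ and then $\rho\downarrow1/2$. ∎

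**Proof of Theorem 3.3.** If $\gamma\le2/3$, then (22) and (23) give $\tau=\beta/2+O((\log L)^{2/3})$.

If $\gamma>2/3$, take $b=(1-\gamma)/\gamma$. For large $L$ we have $z_L=(1-\gamma)\log L+o(1)<\beta/2$. By (22),
$$\tau=t_*+O(\log^2\beta),\qquad t_*=\frac{(\beta+2z_L)^2}{16z_L}=\frac{(2-\gamma)^2}{16(1-\gamma)}\log L+o(1).$$
This case uses only Lemmas B.1–B.4. Their proofs rely on (4)–(7) and on the bound $\kappa_i\ge\frac12\operatorname{avg}_{j<i}G_{ij}$ for $z_i\ge1$. All of these hold for the mean-only flow, so $\tau^{\rm mean}/\tau\to1$.

For every $\gamma\in(0,1)$, the lower bound on $\tau^{\rm mean}$ follows from (24) with $\rho=\frac12+\frac\gamma{4(1-\gamma)}$. ∎

**Proof of Proposition 3.5.** The tokens remain linear combinations of their initial values $x_k^0$. The coefficients solve a smooth ordinary differential equation of dimension $L^2$. Its parameters are the matrices $(x_j^0\cdot x_k^0)$ and $(Qx_j^0\cdot Kx_k^0)$. Their means tend to $I_L$, and their entries have variance $O(1/d)$. Continuous dependence on parameters gives the convergence.

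The proof of Theorem 3.1 gives $|m_L|\le1/2$ up to the lower bound, and $|m_L|\ge3/4$ at some time no later than the upper bound. Both values are separated from the threshold $1/\sqrt2$ in (3), so the bounds transfer. ∎
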